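# Post-Contextual-Bandit Inference by Reduction to I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Most guarantees for machine-learning estimators assume independent observations, which a contextual bandit does not produce. Inference after such experiments therefore usually relies on nuisance models fitted to past rounds only, and on a separate martingale analysis of each estimator. We prove a general reduction to the independent case. Once its rows are shuffled, the log of any contextual bandit algorithm gives every event a probability at most $e^{H_T}$ times the cube root of its probability under a fixed mixture of i.i.d. laws. The exponent $H_T$ is determined by the exploration rate and the entropy of the convex hull of the logging policy class. No mixing or stability is assumed, and the exponent has the optimal order for every class of polynomial entropy. We derive two consequences. First, we find the sharp condition under which a stabilized doubly robust estimator may train its outcome model on future data. Second, we show that ordinary double machine learning, with black-box learners and without time stamps or logged propensities, gives valid confidence intervals under the usual $o_P(T^{-1/4})$ rates. This holds whenever the policy class has overlap and a finite entropy integral, and the time-averaged policy converges.

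## 1 Introduction

An analyst who receives the log of a contextual bandit would like to use the tools developed for randomized trials: flexible regression, sample splitting and cross-fitting. The theory behind these tools does not apply, because every observation can influence how all later ones are collected.

Bibaut et al. (2021) obtained confidence intervals in this setting with the Contextual Adaptive Doubly Robust (CADR) estimator. Their work leaves two related questions. The analysis assumes that the outcome learner converges on adaptive data, and verifies this for importance-weighted least squares. Does a black-box learner keep its i.i.d. guarantee? Also, most of their supplementary experiments use *cross-time-fitting*, in which the model that scores one period is trained partly on later periods. They suggest that this could be justified under mixing. But a bandit algorithm is built to remember, and it need not mix. When is it safe to train on the future?

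Both questions ask how far a bandit log is from an i.i.d. sample, as seen by a procedure that ignores the order of its input. We answer this for all such procedures at once.

### 1.1 Problem Statement and Notation

**The data.** We observe $O(t)=(X(t),A(t),Y(t))\in\mathcal O$ for $t=1,\dots,T$, with $T\ge2$. Contexts have law $Q_{0,X}$, and outcomes have conditional law $Q_{0,Y}(\cdot\mid a,x)$ with mean $\bar Q_0(a,x)$. The context and action spaces are arbitrary.

Fix a reference policy $g^{\rm ref}$ and identify each policy $g$ with its density relative to $g^{\rm ref}$. Let $\mu$ be the law of one observation under $g^{\rm ref}$. The law $P_g$ under policy $g$ then has density $g$ with respect to $\mu$. We write $P_g^T$ for the law of $T$ independent draws and $\|\cdot\|_q$ for the norm of $L_q(\mu)$.

A *design* is a jointly measurable rule that maps a random seed and $O(1),\dots,O(t-1)$ to a policy $g_t$. Given the $\sigma$-field $\mathcal F_{t-1}$ generated by these variables, $O(t)$ has law $P_{g_t}$. We put $\bar g_T=T^{-1}\sum_t g_t$. The *shuffled log* $\mathbf S=(S_1,\dots,S_T)$ lists the observations in an independent, uniformly random order.

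**Assumption 1 (Logging policy class).** After every history, $g_t$ belongs to a class $\mathcal G$ whose members satisfy $0<\epsilon\le g\le G$.

For $K$ arms and a uniform reference, $\epsilon$-greedy policies satisfy these bounds with $G=K$. Unless stated otherwise, $\mathcal G$ and $\epsilon$ may depend on $T$, so exploration may vanish.

**The target parameter.** For a given function $g^*$, such as a policy or a difference of two policies, the target is $\Psi_0=\int g^*\bar Q_0\,d\mu$. The doubly robust score is
$$D'(g,\bar Q)(x,a,y)=\frac{g^*(a\mid x)}{g(a\mid x)}\{y-\bar Q(a,x)\}+\int g^*(a'\mid x)\bar Q(a',x)\,g^{\rm ref}(da'\mid x).$$

### 1.2 Related Literature and Challenges

**Inference after adaptive experiments.** The guarantees of Hadad et al. (2021), Zhan et al. (2021), Kato et al. (2021) and Bibaut et al. (2021) use outcome models fitted on the past. Saco (2026) treats any use of future data as a loss of the guarantee. Li and Owen (2024) make cross-fitting possible in batched experiments by building the folds into the design. Zhang and van der Laan (2025) use the averaged logged policy in a targeted estimator. Shen et al. (2026) show that i.i.d.-efficient estimators remain efficient under directional stability, with ridge estimators of the nuisances in linear models.

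**Comparisons with i.i.d. samples.** On a finite alphabet, counting types shows that an exchangeable law is at most a polynomial factor times an i.i.d. mixture. Such statements are known as de Finetti reductions (Christandl et al., 2009). For general spaces, Han and Niles-Weed (2024) compare shuffled *independent* observations with i.i.d. ones. Extending Tang and Polyanskiy (2023), they bound the capacity of the noisy permutation channel by the entropy of a convex hull. This is the closest result to ours, and it has no feedback. A recent preprint (*Two Histograms Can Match a Full Adaptive Log*) studies what random order can hide for binary VC classes on countable spaces.

With feedback, the couplings of Popov and Teixeira (2015) and Haghtalab et al. (2021) place an adaptive sample inside a larger i.i.d. sample. This transfers monotone events, but the failure of a learner is not a monotone event. The general idea that a law of low complexity resembles a mixture of product laws also appears in Eldan (2018).

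**Challenges.** Shuffling is necessary. A design that alternates between two distinct policies makes odd and even rounds look different, which is exponentially unlikely under every i.i.d. law. Even after shuffling, conditioning on $\bar g_T$ does not make the data independent. An algorithm can watch the counts in many regions of the context space and steer each of them to a chosen value. Theorem 3(b) is built on this effect.

### 1.3 Contributions

We prove a transfer inequality for arbitrary events and arbitrary designs (Theorem 1), a version without exploration (Theorem 2), and lower bounds (Theorem 3). We then determine when cross-time-fitting is valid (Theorems 4 and 5) and establish the validity of ordinary double machine learning (Theorem 6). Proofs are in the supplementary material.

## 2 Construction and Analysis of the Reduction

### 2.1 Construction of the Exponent

Let $\mathcal C$ be the convex hull of $\mathcal G$. Let $N(\delta)$ be the least number of closed $L_2(\mu)$ balls of radius $\delta$, centered in $\mathcal C$, that cover $\mathcal C$. Define
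$$h(n)=\inf_{\delta>0}\Big\{\frac{3n\delta^2}{\epsilon}+\log N(\delta)\Big\},\qquad H_T=\log(6T)+\sum_{k\ge1}h(2^{-k}T).$$
The function $h$ is the entropy trade-off familiar from density estimation (Yang and Barron, 1999). The squared diameter of $\mathcal C$ is at most $2G$, so $h(n)\le 6Gn/\epsilon$. Consequently,
$$h(T)/2\le H_T\lesssim(1+h(T))\log(2GT/\epsilon).$$

If $\log N(\delta)\asymp\delta^{-p}$, then $H_T\asymp h(T)\asymp(T/\epsilon)^{p/(p+2)}$. If $\mathcal G$ itself has covering numbers $O(\delta^{-V})$, then $H_T\lesssim(T/\epsilon)^{V/(2V+2)}$ by Theorem 2.6.9 of van der Vaart and Wellner (1996).

### 2.2 Transfer Guarantees

**Theorem 1 (Transfer inequality).** Under Assumption 1 there are policies $\tilde g_1,\dots,\tilde g_M\in\mathcal C$, with $\log M\le H_T$, that do not depend on the design and have the following property. For every design there is a random index $J$, defined using auxiliary randomness, such that for all $j$ and all measurable $E\subseteq\mathcal O^T$,
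$$\Pr(\mathbf S\in E,\ J=j)\le \frac{e^{H_T}}{M}\,P_{\tilde g_j}^T(E)^{1/3},\tag{1}$$
$$\mathbb E\|\tilde g_J-\bar g_T\|_2^2\le (H_T+4G)/T.\tag{2}$$
In particular, with $\nu=M^{-1}\sum_jP^T_{\tilde g_j}$,
$$\Pr(\mathbf S\in E)\le e^{H_T}\,\nu(E)^{1/3}.\tag{3}$$

The proof gives each point $z\in\mathcal O$ its own clock, running at speed $g_t(z)$. If all clocks finished at prescribed values, the shuffled log would be dominated by an i.i.d. sample. We make them do so by changing their speeds. Time is cut into stages of length $T/2,T/4,\dots$, the average policy of each stage is rounded to a finite net, and the rounding error is repaid during the next stage. Exploration guarantees room for the repayment. Spreading it over a stage makes its cost quadratic in the error.

**Corollary 1 (I.i.d. guarantees carry over).** Let $\hat\theta$ be any estimator, $\theta(g)$ any target and $d$ any loss. Suppose that $P_g^T\{d(\hat\theta,\theta(g))>u(x)\}\le e^{-x}$ for all $g\in\mathcal C$ and $x>0$. Then, for every design,
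$$\Pr\{d(\hat\theta(\mathbf S),\theta(\tilde g_J))>u(3H_T+3x)\}\le e^{-x}.$$

For example, suppose a regression method has error at most $r_T+C\sqrt{x/T}$ with probability $1-e^{-x}$ on i.i.d. data. On any bandit log its error is $O_P(r_T+\sqrt{H_T/T})$. Nothing else about the method is used.

**Corollary 2 (Future data may be treated as fixed).** Fix $t_*\le T$ and let $\mathbf S'$ be the shuffled observations after round $t_*$. For any jointly measurable family of events $B(s)\in\mathcal F_{t_*}$,
$$\Pr\{B(\mathbf S')\}\le e^{H_T}\sup_s\Pr\{B(s)\}^{1/3}.$$

This plays the role of the max-information bounds of Dwork et al. (2015).

The next result covers deterministic algorithms. Let $N_1$ be the analogue of $N$ for $L_1(\mu)$.

**Theorem 2 (No exploration).** Suppose only that $0\le g\le G$ on $\mathcal G$, and let $q=1+\log(GT)$. For every design, event $E$ and $\delta>0$,
$$\Pr(\mathbf S\in E)\le e\sqrt T\,e^{T\delta}N_1(\delta)\,\sup_{g\in\mathcal C}P^T_{(Tg+1)/(T+1)}(E)^{1/q}.$$

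### 2.3 Sharpness

**Theorem 3.** Let $Y$ be uniform on $[0,1]$ given $(X,A)$. In both parts, the supremum is over all policies.

(a) Let $\mathcal G$ be any class satisfying Assumption 1, and let $m=\lfloor\epsilon h(T)/(96G)\rfloor$. There are a design and an event $E$ with
$$\Pr(\mathbf S\in E)\ge1-(G/\epsilon)e^{-m},\qquad \sup_gP_g^T(E)\le T2^{-m}.$$

(b) Let $X$ be uniform on $(0,1]$ and $\epsilon\in[0,1/2]$. Let $\mathcal G$ consist of the two-armed policies that play arm 1 with probability $\epsilon/2+(1-\epsilon)\mathbf 1\{x\le\theta\}$, for $\theta\in[0,1]$. Put $m=\lfloor\min\{(T/\epsilon)^{1/3},\sqrt T\}/100\rfloor$. There are a design and an event $E$ with
$$\Pr(\mathbf S\in E)\ge0.9,\qquad\sup_gP_g^T(E)\le Te^{-m/8}.$$

**Remark 1.** Fix $\epsilon$ and $G$. By (a), $H_T$ is optimal up to a constant when $\log N(\delta)\asymp\delta^{-p}$, and up to a logarithm whenever $h(T)\gg\log T$.

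Part (b) shows that the dependence on exploration is also real. Its convex hull consists of monotone functions, whose entropy is $O(1/\delta)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By Theorems 1 and 2, an event stays rare if its i.i.d. probability is below $\exp(-C\min\{(T/\epsilon)^{1/3},\sqrt T\log T\})$. Part (b) matches this for every $\epsilon$, apart from the logarithm.

## 3 Cross-Fitting after Contextual Bandits

**Assumption 2 (Boundedness).** We have $|Y|\le1$ and $|g^*|\le G$. All outcome models take values in $[-1,1]$, and all propensity models take values in $[\epsilon,G]$. The constant $G$ and the number of folds $F$ are fixed.

Some results also use the following condition. It concerns $\mathcal G$ itself rather than its convex hull.

**Assumption 3 (Entropy integral).** The class $\mathcal G$ and the bound $\epsilon$ are fixed, and $\int_0^1\sqrt{\log N(\delta,\mathcal G,\|\cdot\|_2)}\,d\delta<\infty$.

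The integral is finite under the bracketing condition of Bibaut et al. (2021) with exponent $p<2$. It is also finite for VC-type classes, such as $\epsilon$-greedy versions of linear rules or of trees of bounded depth. Lemma 5 shows that Assumption 3 implies $H_T=o(\sqrt T)$.

### 3.1 CADR with Cross-Time-Fitting

Divide the rounds into consecutive folds $I_1,\dots,I_F$, and let $f(t)$ be the fold of round $t$. The model $\hat Q^{(f)}$ may depend in any way on the seed, on the history before $I_f$, and on the shuffled observations after a fixed round $t_f\ge\max I_f$. This covers any learner trained on shuffled earlier and later folds, with or without a gap.

For $\mathcal F_{t-1}$-measurable weights $w_t\in(0,\bar w]$, with $\bar w$ fixed, set
$$\hat\Psi_T=\frac{\sum_tw_tD'(g_t,\hat Q^{(f(t))})(O(t))}{\sum_tw_t},\qquad\Gamma_T=\Big(\frac1T\sum_tw_t\Big)^{-1}.$$
Fix a function $\bar Q_1$, which need not equal $\bar Q_0$, and let $r_q=\max_f\|\hat Q^{(f)}-\bar Q_1\|_q$. Let $\sigma_t^2$ be the variance of $D'(g_t,\bar Q_1)(O(t))$ given $\mathcal F_{t-1}$. The effect of cross-time-fitting on the standardized estimator is
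$$R_T=T^{-1/2}\sum_tw_t\{D'(g_t,\hat Q^{(f(t))})-D'(g_t,\bar Q_1)\}(O(t)).$$

**Theorem 4.** Under Assumptions 1 and 2, for every design and $x>0$, with probability at least $1-Fe^{-x}$,
$$|R_T|\le6F\bar wG\Big\{r_2\sqrt{\frac{H_T+x}{\epsilon}}+r_\infty\frac{H_T+x}{\epsilon\sqrt T}\Big\}.$$
Suppose further that $\epsilon\sqrt T\to\infty$, that $T^{-1}\sum_tw_t^2\sigma_t^2\to_p1$, and that the bound at $x=0$ is $o_P(1)$. Then
$$\Gamma_T^{-1}\sqrt T(\hat\Psi_T-\Psi_0)\to_d\mathcal N(0,1).$$

The condition on the weights is the one that the CADR weights $\hat\sigma_t^{-1}$ are constructed to satisfy. Under Assumption 3, the condition on the learner holds as soon as $r_2=O_P(T^{-1/4})$.

**Theorem 5.** Consider two arms with a uniform reference, a nonatomic $Q_{0,X}$, and $Y$ uniform on $[0,1]$. Let $g^*$ always play arm 1. Fix any class $\mathcal G$ that satisfies Assumption 1 and has $h(T)\to\infty$. Use four equal folds, $\bar Q_1=\bar Q_0$ and $w_t=1/\sigma_t$. There is $c>0$ such that, for any sequence $r=r_T\in(0,1/2]$, there are designs and learners with $r_\infty\le r$ and
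$$\Pr\{R_T\ge c\,r\sqrt{h(T)}\}\to1.$$
None of these learners uses a fold adjacent to the one it scores. If $r\sqrt{h(T)}\to\infty$, the coverage of the Wald interval tends to zero.

**Remark 2.** Suppose that $\epsilon$ is fixed and $\log N(\delta)\asymp\delta^{-p}$. In the setting of Theorem 5, cross-time-fitting preserves the standard normal limit for all designs and all learners with $r_\infty=O(T^{-\beta})$ if and only if
$$\beta>\frac p{2p+4}.$$
A rate condition is thus needed even though the propensities are known, and leaving a gap between folds does not remove it.

### 3.2 Ordinary Double Machine Learning

Now discard the time stamps and the propensities, and apply the procedure of Chernozhukov et al. (2018). Cut $\mathbf S$ into $F$ blocks of nearly equal size. For block $f$, fit $(\hat g^{(f)},\hat Q^{(f)})$ on the other blocks by any method. Let $\hat\Psi_T^{\rm DML}$ and $\hat\sigma^2$ be the mean and variance of the $T$ held-out scores $D'(\hat g^{(f)},\hat Q^{(f)})(S_i)$. Define
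$$r_g=\max_f\|\hat g^{(f)}-\bar g_T\|_2,\qquad r_Q=\max_f\|\hat Q^{(f)}-\bar Q_0\|_2.$$
Let $\sigma^2(g)=\operatorname{Var}_{P_g}D'(g,\bar Q_0)$, the efficiency bound for i.i.d. data logged by $g$.

**Theorem 6.** Suppose that Assumptions 1–3 hold and that $\|\bar g_T-g_\infty\|_2\to_p0$ for a nonrandom policy $g_\infty$ with $\sigma(g_\infty)>0$. If
$$r_gr_Q=o_P(T^{-1/2}),\qquad r_g+r_Q=o_P(H_T^{-1/2}),\tag{4}$$
then $\hat\sigma\to_p\sigma(g_\infty)$ and $\sqrt T(\hat\Psi_T^{\rm DML}-\Psi_0)/\hat\sigma\to_d\mathcal N(0,1)$. Condition (4) holds whenever $r_g$ and $r_Q$ are $o_P(T^{-1/4})$.

**Remark 3.** The individual policies $g_t$ need not converge, and $\bar g_T$ may converge arbitrarily slowly. The learners' rates can be checked by i.i.d. theory alone. By Corollary 1 and (2), it suffices that both have error $o(T^{-1/4})+C\sqrt{x/T}$ with probability $1-e^{-x}$, uniformly over i.i.d. sampling from $g\in\mathcal C$.

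**Remark 4.** The resulting interval is asymptotically no longer than that of CADR with the true outcome model and exact weights. To see this, write $\sigma^2(g)=c^2+\int v^2/g\,d\mu$, where $c$ and $v$ do not depend on $g$. By Cauchy–Schwarz,
$$\sigma^{-2}(g)=\inf\Big\{a^2+\int gu^2d\mu:\ ac+\int uv\,d\mu=1\Big\}.$$
This is concave in $g$, so $T^{-1}\sum_t\sigma^{-1}(g_t)\le\sigma^{-1}(\bar g_T)$.

## 4 Conclusions

For a procedure that ignores time order, the effect of adaptive data collection is bounded by a single quantity, $H_T$. An i.i.d. guarantee whose failure probability is well below $e^{-3H_T}$ holds after every contextual bandit algorithm that uses the given policy class. This determines when outcome models can be trained on future data, and it brings standard double machine learning to a broad family of adaptive experiments.

## 5 Societal Impact and Limitations

These results support the use of existing software on adaptive trials, but their conditions matter.

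- Theorem 6 needs a nonrandom limit of $\bar g_T$. This can fail when arms are tied, and stabilized estimators remain appropriate there.
- Theorem 4 needs weights computed from the past. Its learner may not see the time stamps or logged propensities of later rounds.
- Very rich logging classes can have $H_T$ of order $T$. We therefore do not certify the experiments of Bibaut et al. (2021), whose logging policies use fully grown trees.
- The lower bounds are worst-case constructions and do not describe typical algorithms. We report no experiments.

# Supplementary Material

## A Proof of the transfer inequalities

We condition on the seed throughout this section.

### A.1 Rates and budgets

A *configuration* is a list $\omega=((\tau_t,z_t))_{t=1}^T$ with $0<\tau_1<\dots<\tau_T<T$ and $z_t\in\mathcal O$. We write $d\omega=d\tau\,d\mu^T(z)$. A *rate* is a bounded measurable function $\lambda(v,z)=\lambda(v,z;\omega)\ge0$ that depends on $\omega$ only through the pairs with $\tau_t<v$. Define
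$$\pi_\lambda(\omega)=\prod_{t=1}^T\lambda(\tau_t,z_t),\qquad|\lambda|(\omega)=\int_0^T\!\!\int\lambda(v,z)\,d\mu(z)\,dv.$$

Part (a) of the next lemma is a finite form of the Poisson embedding behind soft local times (Popov and Teixeira, 2015). We give a direct proof.

**Lemma 1.** (a) Suppose that $\int_0^T\lambda(v,z)dv\le\Lambda(z)<\infty$ for all $z$ and $\omega$. Then, for every symmetric $\Phi\ge0$ on $\mathcal O^T$,
$$\int\Phi\,\pi_\lambda\,d\omega\le\frac1{T!}\int\Phi(z)\prod_t\Lambda(z_t)\,d\mu^T(z).$$
(b) Every rate $\kappa$ satisfies $\int\pi_\kappa e^{-|\kappa|}d\omega\le1$.

*Proof.* (a) Fix $z_1,\dots,z_T$. Let their times range over all of $(0,T)^T$, and form the configuration by sorting. By the symmetry of $\Phi$, it suffices to prove
$$\int_{(0,T)^T}\prod_i\lambda(\tau_i,z_i)\,d\tau\le\prod_i\Lambda(z_i).$$

We prove a more general claim by induction on $|U|$. Suppose that the points with indices outside $U$ have been assigned times at most $a$. This determines the remaining budgets $\beta_i=\Lambda(z_i)-\int_0^a\lambda(v,z_i)dv$. The claim is that
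$$\int_{(a,T)^U}\prod_{i\in U}\lambda(\tau_i,z_i)\,d\tau_U\le\prod_{i\in U}\beta_i.$$

This is trivial for empty $U$. Otherwise, let $\lambda_i^0(v)$ be the rate at $(v,z_i)$ when no point of $U$ arrives before $v$. Put $\beta_i(v)=\beta_i-\int_a^v\lambda_i^0$. We have $\beta_i(v)\ge0$, because the hypothesis applies to configurations in which all of $U$ arrives after $v$. Split the integral according to the first point of $U$ to arrive and its time $v$. The induction hypothesis bounds it by
$$\int_a^T\sum_{i\in U}\lambda_i^0(v)\prod_{l\in U\setminus\{i\}}\beta_l(v)\,dv=\prod_{i\in U}\beta_i(a)-\prod_{i\in U}\beta_i(T)\le\prod_{i\in U}\beta_i.$$

(b) Discard the part of $|\kappa|$ accumulated after $\tau_T$. Then integrate out $(\tau_T,z_T),\dots,(\tau_1,z_1)$ in this order. Each step has the form $\int_a^Tk(v)\exp(-\int_a^vk)\,dv\le1$. ∎

Attach to the observations the order statistics $\tau_1<\dots<\tau_T$ of $T$ independent uniform variables on $(0,T)$. Define the rate $g(v,\cdot)=g_t$ when exactly $t-1$ points precede $v$, with $g_{T+1}=g_T$. The resulting configuration has law $(T!/T^T)\,\pi_g\,d\omega$.

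**Lemma 2.** Let $q>1$, and let $\rho$ be a rate bounded away from zero. Suppose that $\int_0^T(\rho g)(v,z)dv\le\Lambda(z)$ for all $z$ and $\omega$. Let $B$ be a set of configurations on which $|g\rho^{-1/(q-1)}|\le T+\Delta$. Then
$$\Pr(\mathbf S\in E,\ \omega\in B)\le\big(e\sqrt T e^{\Delta}\big)^{1-1/q}\Big(\int_E\prod_t\frac{\Lambda(z_t)}T\,d\mu^T\Big)^{1/q}.$$

*Proof.* Let $\Phi$ be the average of $\mathbf 1_E$ over all permutations, so that $\Phi^q\le\Phi$. Put $\lambda=\rho g$ and $\kappa=g\rho^{-1/(q-1)}$. Then $\pi_g=\pi_\lambda^{1/q}\pi_\kappa^{1-1/q}$. By Hölder's inequality, the probability is at most
$$\Big(\frac{T!}{T^T}\int\Phi\,\pi_\lambda\,d\omega\Big)^{1/q}\Big(\frac{T!}{T^T}\int_B\pi_\kappa\,d\omega\Big)^{1-1/q}.$$
Apply Lemma 1(a) to the first factor. For the second, Lemma 1(b) gives $\int_B\pi_\kappa\,d\omega\le e^{T+\Delta}$, and $T!\le eT^{T+1/2}e^{-T}$. ∎

### A.2 Spending a budget online

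Cut $(0,T)$ into consecutive stages of lengths $n_k=2^{-k}T$, for $k\ge1$.

**Lemma 3.** Fix numbers $\hat g_k\in[\epsilon,G]$. Let $g:(0,T)\to[\epsilon,G]$ be measurable, with average $g^{[k]}$ over stage $k$. There is a function $\rho(v)$, determined by the $\hat g_k$ and by $g$ before time $v$, such that
$$\int_0^T\rho g\,dv=\sum_kn_k\hat g_k,$$
$$\int_0^Tg\rho^{-1/2}dv\le\frac32\int_0^Tg\,dv-\frac12\sum_kn_k\hat g_k+\frac4\epsilon\sum_kn_k(g^{[k]}-\hat g_k)^2.$$
It is bounded above and away from zero by constants depending only on $G/\epsilon$.

*Proof.* Put $c_0=0$ and
$$a_k=n_k\hat g_k,\qquad b_k=\epsilon n_k,\qquad e_k=n_k(g^{[k]}-\hat g_k),\qquad c_k=\frac{e_k}{1+4e_k^+/b_k}.$$
Then $|c_k|\le|e_k|\le Gn_k$ and $c_k\le b_k/4=b_{k+1}/2$.

For $v$ in stage $k$, let $\ell$ be the integral of $g$ from the start of the stage to $v$. Thus $d\ell=g\,dv$, and $\ell$ runs from $0$ to $a_k+e_k$. Both $a_k$ and $a_k+e_k$ are at least $b_k$. Define
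$$\rho=\begin{cases}1-c_{k-1}/b_k,&\ell\le b_k,\\ 1,&b_k<\ell\le a_k,\\ \{1+4(\ell-a_k)/b_k\}^{-2},&\ell>a_k.\end{cases}$$
The first value lies in $[1/2,1+2G/\epsilon]$, and the last lies in $[(1+4G/\epsilon)^{-2},1]$.

The integral of $\rho\,d\ell$ over stage $k$ equals $a_k+c_k-c_{k-1}$. Since $c_k\to0$, summing over $k$ proves the equality.

For the inequality, write $\rho^{-1/2}=\frac32-\frac\rho2+\psi(\rho)$. With $s=\sqrt\rho$,
$$\psi(\rho)=(\rho-1)^2\,\frac{s+2}{2s(s+1)^2}.$$
Hence $\psi(\rho)\le(\rho-1)^2$ for $\rho\ge1/2$. Also, $\psi(\rho)\le\rho^{-1/2}-1$ for $\rho\le1$.

The first piece of stage $k+1$ therefore contributes at most $c_k^2/b_{k+1}\le2e_k^2/b_k$ to $\int\psi(\rho)d\ell$. The last piece of stage $k$ contributes at most $\int_0^{e_k^+}(4x/b_k)dx\le2e_k^2/b_k$. All other pieces contribute zero. The total is at most $4\sum_ke_k^2/b_k$, as required. ∎

### A.3 Proof of Theorem 1

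**The nets.** Choose $k_0$ with $\sum_{k>k_0}6Gn_k/\epsilon\le1/2$. For $k>k_0$, set $\delta_k=\sqrt{2G}$ and use one fixed element of $\mathcal C$ as a $\delta_k$-net. For $k\le k_0$, choose $\delta_k$ nearly attaining $h(n_k)$ and take a minimal $\delta_k$-net. With $M=\prod_kN(\delta_k)$, this can be done so that
$$\frac3\epsilon\sum_kn_k\delta_k^2+\log M\le1+\sum_kh(n_k).\tag{5}$$

Index by $j$ the $M$ sequences $(\hat g_k)_{k\ge1}$ that take one element from each net, and put $\tilde g_j=\sum_k2^{-k}\hat g_k\in\mathcal C$. Each stage average $g^{[k]}(\cdot)$ lies in $\mathcal C$. Let $J$ index the first sequence with $\|g^{[k]}-\hat g_k\|_2\le\delta_k$ for all $k$.

**Proof of (1) and (3).** Fix $j$, and apply Lemma 3 at each $z$ with the numbers $\hat g_k(z)$. Because $j$ is fixed, the resulting $\rho(v,z)$ is a rate. It spends exactly $\Lambda(z)=T\tilde g_j(z)$ on every configuration.

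Policies integrate to one under $\mu$. So, on $\{J=j\}$, integrating the inequality of Lemma 3 over $z$ gives
$$|g\rho^{-1/2}|\le T+\Delta,\qquad\Delta=\frac4\epsilon\sum_kn_k\delta_k^2.$$
Lemma 2 with $q=3$ yields
$$\Pr(\mathbf S\in E,J=j)\le e^{2/3}T^{1/3}e^{2\Delta/3}P^T_{\tilde g_j}(E)^{1/3}.$$
Now (5) and $e^{5/3}<6$ give (1). Summing over $j$ and using the concavity of the cube root gives (3).

**Proof of (2).** Let $\check g=T^{-1}\int_0^Tg(v,\cdot)dv$. By convexity and (5),
$$\|\tilde g_J-\check g\|_2^2\le\sum_k2^{-k}\delta_k^2\le H_T/(3T).$$
Also $\check g=\sum_{t\le T+1}s_tg_t$, where $s$ is the vector of uniform spacings and is independent of the data. Its coordinates have mean $1/(T+1)$, and its covariance matrix is at most $I/((T+1)(T+2))$. Since $\|g_t\|_2^2\le G$,
$$\mathbb E\|\check g-\bar g_T\|_2^2\le\frac G{T+2}+\frac{2G}{(T+1)^2}\le\frac{2G}T.$$
The two bounds together give (2). ∎

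### A.4 Proofs of the corollaries

For Corollary 1, apply (1) to $E_j=\{d(\hat\theta,\theta(\tilde g_j))>u(3H_T+3x)\}$ and sum over $j$.

For Corollary 2, condition on $\mathcal F_{t_*}$. The remaining rounds form a design of length $T-t_*$. The proof above also covers length one, and length zero is trivial. Since $H_T$ is nondecreasing in $T$, (3) gives
$$\Pr\{B(\mathbf S')\mid\mathcal F_{t_*}\}\le e^{H_T}\,\nu\{s:B(s)\text{ occurs}\}^{1/3}.$$
The measure $\nu$ does not depend on the history. Take expectations and apply Jensen's inequality and Fubini's theorem. ∎

### A.5 Proof of Theorem 2

For each $\hat g$ in an $L_1$ net of radius $\delta$, let $B=\{\|\check g-\hat g\|_1\le\delta\}$. These events cover all configurations.

Set $\rho(v,z)=1$ while $\int_0^vg(u,z)du\le T\hat g(z)$, and $\rho(v,z)=1/(GT)$ afterwards. Then $\Lambda=T\hat g+1$ is a valid budget. Since $(GT)^{1/(q-1)}=e$, on $B$ we have
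$$|g\rho^{-1/(q-1)}|=T+(e-1)T\|(\check g-\hat g)^+\|_1\le T+T\delta.$$
Apply Lemma 2, use $(1+1/T)^T\le e$, and sum over the net. ∎

## B Proofs of the lower bounds

A design can sample i.i.d. from any $g\in\mathcal C$ by drawing each $g_t\in\mathcal G$ independently according to the mixing weights of $g$. We call this *playing* $g$.

**Lemma 4.** Let $m=\lfloor\epsilon h(n)/(96G)\rfloor$. There are policies $g^{\mathbf b}\in\mathcal C$, for $\mathbf b\in\{0,1\}^m$, and a decoder that is a symmetric function of $n$ context-action pairs. Under $P^n_{g^{\mathbf b}}$, the decoder returns $\mathbf b$ with probability at least $1-e^{-m}$.

*Proof.* Assume $m\ge1$ and set $\delta^2=\epsilon h(n)/(6n)$. The definition of $h$ gives $\log N(\delta)\ge h(n)/2\ge m$. So $\mathcal C$ contains $2^m$ policies at pairwise distances above $\delta$. Any two of them satisfy $\int\sqrt{gg'}\,d\mu\le1-\delta^2/(8G)$. Maximum likelihood therefore errs with probability at most $2^me^{-n\delta^2/(8G)}\le2^me^{-2m}\le e^{-m}$. ∎

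### B.1 Proof of Theorem 3

In both parts, round 1 uses an arbitrary policy in $\mathcal G$, and $\mathbf b$ is the word formed by the first $m$ binary digits of $Y(1)$. We may assume $m\ge1$.

**Part (a).** Use Lemma 4 with $n=T$, and play $g^{\mathbf b}$ from round 2 on. Let $E$ be the event that the decoded word equals the first $m$ digits of some outcome.

Given $\mathbf b$, the law of the context-action pairs is at most $G/\epsilon$ times their law under $P^T_{g^{\mathbf b}}$. This gives the first bound. Under any $P_g^T$, the outcomes are independent of the decoded word. A union bound gives the second.

**Part (b).** Let $\mathcal X_j=((j-1)/m,j/m]$, $n=\lfloor(T-1)/m\rfloor$ and $D=n/(16m)$. Then $D\ge T/(32m^2)>4$. Define
$$U_j(t)=\#\{s\le t:X(s)\in\mathcal X_j,\ A(s)=1\}+(T-t)\frac{\epsilon}{2m}.$$

Run phases $j=m,m-1,\dots,1$, each of $n$ rounds. Phase $j$ starts with threshold $j/m$. Lower the threshold to $(j-1)/m$ as soon as $U_j$ is within distance $1$ of the lattice $D(2\mathbb Z+b_j)$, or at the end of the phase if this never happens. Use threshold $0$ in any remaining rounds.

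Before the threshold is lowered, the increments of $U_j$ have size at most $1$, mean at least $1/(2m)$ and variance at most $1/m$. A sum of $n$ such independent increments has mean at least $8D$ and variance at most $16D$. A rise of $2D$ forces $U_j$ within distance $1$ of the lattice. By Chebyshev's inequality, the lattice is missed with probability at most $1/D$.

After the threshold is lowered, $U_j$ is a martingale with total variance at most $\epsilon T/(2m)$. Its final displacement is at least $D/4$ with probability at most $8\epsilon T/(mD^2)$.

Decode $b_j$ as the parity of the integer nearest to $U_j(T)/D$. This is a symmetric function of the context-action pairs. Its error probability is at most
$$\frac{32m^2}T+\frac{2^{13}\epsilon m^3}T<\frac1{40}.$$

Let $E$ be the event that the decoded word is within Hamming distance $m/4$ of the first $m$ digits of some outcome. Markov's inequality gives $\Pr(\mathbf S\in E)\ge0.9$. Under $P_g^T$, independence and Hoeffding's inequality give $P_g^T(E)\le Te^{-m/8}$. ∎

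### B.2 Proof of Theorem 5

Constants here depend only on $\epsilon$ and $G$. Let $n=T/4$ and take $m$ from Lemma 4. Then $m\asymp h(T)\to\infty$ and $m\le n$. Partition the context space into sets $\mathcal X_1,\dots,\mathcal X_m$ of equal probability.

In fold 1, use a fixed policy from $\mathcal G$, and let $p(x)\in[\epsilon/2,1-\epsilon/2]$ be its probability of arm 1. Put
$$Z_j=\sum_{t\le n}\Big(1-\frac{\mathbf 1\{A(t)=1\}}{p(X(t))}\Big)\mathbf 1\{X(t)\in\mathcal X_j\},\qquad b_j=\mathbf 1\{Z_j\ge0\}.$$
In the other folds, play $g^{\mathbf b}$. The learner for fold 1 decodes $\hat{\mathbf b}$ from fold 4 and returns $\frac12+r(2\hat b_j-1)$ on $\mathcal X_j$. The other learners return $\bar Q_0=\frac12$.

The weights are bounded above and away from zero, and they equal a constant $w$ on fold 1. When decoding succeeds, which has probability tending to one,
$$R_T=wrT^{-1/2}\sum_j|Z_j|.$$

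Each $Z_j$ is a sum of bounded centered i.i.d. variables, with $\mathbb EZ_j^2\asymp n/m$ and $\mathbb EZ_j^4\lesssim(n/m)^2$. Hence
$$\mathbb E|Z_j|\ge\frac{(\mathbb EZ_j^2)^{3/2}}{(\mathbb EZ_j^4)^{1/2}}\gtrsim\sqrt{n/m}.$$
Changing one observation changes $\sum_j|Z_j|$ by at most $4/\epsilon$. Its variance is therefore $O(n)$ by the Efron–Stein inequality. Thus $\sum_j|Z_j|\gtrsim\sqrt{nm}$ with probability tending to one, which proves the bound on $R_T$.

The standardized estimator is $R_T$ plus a martingale of variance one. This gives the statement about coverage. ∎

## C Proofs of the cross-fitting guarantees

We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $b$ and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2Vy}+2by/3$ in absolute value with probability at most $2e^{-y}$.

### C.1 Proof of Theorem 4

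Fix a fold $f$, and replace the shuffled future given to its learner by a fixed value $s$. Then $u=\hat Q^{(f)}-\bar Q_1$ is determined before the fold starts.

The terms $w_t\{D'(g_t,\bar Q_1+u)-D'(g_t,\bar Q_1)\}(O(t))$, for $t\in I_f$, are now martingale differences. They are bounded by $b=2\bar wG\|u\|_\infty/\epsilon$. Their conditional variances sum to at most $V=T\bar w^2G^2\|u\|_2^2/\epsilon$.

Let $B(s)$ be the event that Freedman's bound fails at $y=3(H_T+x)+1$. Applying the inequality conditionally on the history before the fold gives $\Pr\{B(s)\}\le2e^{-y}$. By Corollary 2, the bound fails at the actual future with probability at most $e^{H_T}(2e^{-y})^{1/3}\le e^{-x}$. Since $y\le4(H_T+x)$, summing over the folds proves the first claim.

For the second claim, taking $x=H_T$ gives $R_T=o_P(1)$. Moreover,
$$\Gamma_T^{-1}\sqrt T(\hat\Psi_T-\Psi_0)=T^{-1/2}\sum_tw_t\{D'(g_t,\bar Q_1)(O(t))-\Psi_0\}+R_T.$$
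The sum is a martingale with increments $O(1/(\epsilon\sqrt T))$ and with total conditional variance tending to one in probability. The martingale central limit theorem completes the proof. ∎

### C.2 Consequences of the entropy integral

Let $W$ be the isonormal Gaussian process on $L_2(\mu)$, and let $\bar{\mathcal C}$ be the closure of $\mathcal C$. Define
$$\Omega(\eta)=\mathbb E\sup\{W(g-g'):g,g'\in\bar{\mathcal C},\ \|g-g'\|_2\le\eta\}.$$

**Lemma 5.** Under Assumptions 1 and 3, $\Omega(\eta)\to0$ as $\eta\to0$, and $H_T=o(\sqrt T)$.

*Proof.* Take an $\alpha$-net of $\mathcal G$ with $d$ elements. Let $\Pi$ be the projection onto the orthogonal complement of its span. The set $\Pi\mathcal G$ has radius at most $\alpha$, and passing to the closed convex hull does not change a Gaussian supremum. Dudley's entropy bound gives
$$\Omega(\eta)\le\eta\sqrt d+2\,\mathbb E\sup_{g\in\mathcal G}W(\Pi g)\le\eta\sqrt d+C\int_0^{2\alpha}\sqrt{\log N(\delta,\mathcal G,\|\cdot\|_2)}\,d\delta.$$
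Let $\eta\to0$ and then $\alpha\to0$.

The set $\mathcal C$ is totally bounded because $\mathcal G$ is. Sudakov's minoration, applied in each ball of an $\eta$-cover, gives
$$\log N(\delta)\le\log N(\eta)+C\Omega(\eta)^2/\delta^2.$$
Hence $\log N(\delta)=o(\delta^{-2})$, and so $h(n)=o(\sqrt n)$. Since also $h(n)\le6Gn/\epsilon$, the ratio $h(n)/\sqrt n$ is bounded. Dominated convergence gives $\sum_kh(2^{-k}T)=o(\sqrt T)$. ∎

We also use a standard chaining bound. Let $\mathcal T\subset L_2(\mu)$ be finite. Suppose that, for all $g,g'\in\mathcal T$ and $y>0$,
$$\Pr\{|Z_g-Z_{g'}|>\sqrt y\,\|g-g'\|_2+by\}\le2e^{-y}.$$
Then, for any $g_0\in\mathcal T$,
$$\mathbb E\max_{g\in\mathcal T}|Z_g-Z_{g_0}|\le C\Big\{\mathbb E\max_{g\in\mathcal T}W(g-g_0)+b\log(e|\mathcal T|)\Big\}.\tag{6}$$
This is chaining with two metrics (Dirksen, 2015, Theorem 3.5), the second metric being discrete, combined with the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1).

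### C.3 Proof of Theorem 6

Constants here depend only on $\epsilon$, $G$ and $F$. We condition on any independent randomness used by the learners.

Let $r_g'=\max_f\|\hat g^{(f)}-\tilde g_J\|_2$. By (2), $r_g'\le r_g+O_P(\sqrt{H_T/T})$. By Lemma 5, condition (4) therefore also holds with $r_g'$ in place of $r_g$.

**Step 1: transfer of the i.i.d. expansion.** For $g\in\mathcal C$, let
$$\phi_{f,g}=D'(\hat g^{(f)},\hat Q^{(f)})-D'(g,\bar Q_0).$$
This function is bounded by a constant, and
$$P_g\phi_{f,g}^2\le C\big(\|\hat g^{(f)}-g\|_2+\|\hat Q^{(f)}-\bar Q_0\|_2\big)^2,$$
$$|P_g\phi_{f,g}|=\Big|\int g^*\,\frac{g-\hat g^{(f)}}{\hat g^{(f)}}\,(\bar Q_0-\hat Q^{(f)})\,d\mu\Big|\le C\|\hat g^{(f)}-g\|_2\,\|\hat Q^{(f)}-\bar Q_0\|_2.$$

Under $P_g^T$, block $f$ is independent of $\phi_{f,g}$. By Bernstein's inequality, outside an event $E_g$ of probability at most $3Fe^{-y}$, every block $f$ satisfies
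$$\Big|\sum_{i\in\text{block }f}\{\phi_{f,g}(S_i)-P_g\phi_{f,g}\}\Big|\le C\Big(\sqrt{Ty\,P_g\phi_{f,g}^2}+y\Big),$$
$$\sum_{i\in\text{block }f}\phi_{f,g}^2(S_i)\le C\big(TP_g\phi_{f,g}^2+y\big).$$

Take $y=6H_T$. By (1),
$$\Pr(\mathbf S\in E_{\tilde g_J})\le e^{H_T}(3Fe^{-6H_T})^{1/3}\to0.$$
So both inequalities hold on the adaptive data at $g=\tilde g_J$, with probability tending to one.

Write $\mathbb M(g)=T^{-1/2}\sum_t\{D'(g,\bar Q_0)(O(t))-\Psi_0\}$. We obtain
$$\sqrt T(\hat\Psi_T^{\rm DML}-\Psi_0)-\mathbb M(\tilde g_J)=O_P\Big(\sqrt T\,r_g'r_Q+(r_g'+r_Q)\sqrt{H_T}+\frac{H_T}{\sqrt T}\Big)=o_P(1).$$
The held-out scores also differ from $D'(\tilde g_J,\bar Q_0)(S_i)$ by $o_P(1)$ in empirical mean square.

**Step 2: replacing $\tilde g_J$ by $g_\infty$.** The limit $g_\infty$ lies in $\bar{\mathcal C}$, and we choose a version with values in $[\epsilon,G]$.

For fixed $g$, the terms of $\mathbb M(g)$ are martingale differences, because $\bar Q_0$ is the true regression. The terms of $\sqrt T\{\mathbb M(g)-\mathbb M(g')\}$ are bounded by $C$ and have conditional variances at most $C\|g-g'\|_2^2$. By Freedman's inequality, (6) applies to $\mathbb M/C$ with $b=T^{-1/2}$.

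Take $\mathcal T=\{g_\infty\}\cup\{\tilde g_j:\|\tilde g_j-g_\infty\|_2\le\eta\}$. Since $\log M\le H_T$,
$$\mathbb E\max_{g\in\mathcal T}|\mathbb M(g)-\mathbb M(g_\infty)|\le C\{\Omega(\eta)+H_T/\sqrt T\}.$$
By (2) and the convergence of $\bar g_T$, we have $\Pr(\tilde g_J\in\mathcal T)\to1$. Letting $T\to\infty$ and then $\eta\to0$ gives $\mathbb M(\tilde g_J)=\mathbb M(g_\infty)+o_P(1)$.

**Step 3: the limit and the variance estimate.** Let $\varphi=D'(g_\infty,\bar Q_0)-\Psi_0$, which is bounded. The martingale $\mathbb M(g_\infty)$ has total conditional variance $P_{\bar g_T}\varphi^2\to_p\sigma^2(g_\infty)$. It therefore converges in law to $\mathcal N(0,\sigma^2(g_\infty))$. Azuma's inequality gives $T^{-1}\sum_t\varphi^2(O(t))\to_p\sigma^2(g_\infty)$.

Azuma's inequality and a union bound over the $M$ policies also give
$$\frac1T\sum_t\{D'(\tilde g_J,\bar Q_0)-D'(g_\infty,\bar Q_0)\}^2(O(t))\le C\|\tilde g_J-g_\infty\|_2^2+O_P\big(\sqrt{H_T/T}\big)=o_P(1).$$
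Together with Step 1, this shows that the held-out scores equal $\Psi_0+\varphi(S_i)$ up to $o_P(1)$ in empirical mean square. Hence $\hat\sigma\to_p\sigma(g_\infty)$, and Slutsky's lemma gives the normal limit.

The last sentence of the theorem follows from $H_T=o(\sqrt T)$. ∎
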